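\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[utf8]{inputenc}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title[A Short Proof for Neural Network Operators of Convolution Type]{A Short Proof of the Error Estimates for Half Hyperbolic Tangent Neural Network Operators of Convolution Type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Arif and Yurdakadim estimated the error of three neural network operators of convolution type generated by a deformed and parametrized half hyperbolic tangent function. Their estimates concern real functions on the line which are bounded and continuous, or have a bounded continuous $N$-th derivative. We derive these estimates, with constants no larger than theirs, from one inequality valid for all three operators and every order $N\geq 0$. Its proof uses an exponential majorant of the kernel, one exactly evaluated integral and the Lagrange remainder. The results on global smoothness and on iterates are recovered as well.
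\end{abstract}

\maketitle

\section{Introduction and Motivation}

A neural network operator approximates a function by averaging its values against a kernel built from an activation function. Explicit constructions of this kind go back to Cardaliaguet and Euvrard \cite{CE}, and Chen and Cao \cite{CC} obtained error bounds for the logistic activation. Convolution versions were studied by Anastassiou for logistic and hyperbolic tangent kernels \cite{An1}, \cite{An2}. Arif and Yurdakadim treated basic, Kantorovich and quadrature operators of convolution type for a generalized logistic function \cite{AY1} and for the deformed and parametrized half hyperbolic tangent function \cite{AY}.

The main result of \cite{AY} is quantitative convergence to the identity. It is stated in six theorems: Theorems 2--4 for bounded continuous functions, and Theorems 10--12 for functions with a bounded continuous $N$-th derivative. Each has its own proof. The kernel is estimated by the mean value theorem outside $[-1,1]$ and by its maximum inside, and its tail, its moments and two weighted tails are bounded separately. For $N\geq1$, the integral form of the Taylor remainder is then examined for each operator in four cases.

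In the present note, all six theorems follow from a single inequality, Theorem \ref{main}. A closed formula for the kernel gives an exponential majorant on the whole line by dropping two terms of a denominator. One integral of this majorant, evaluated exactly, replaces all the tail and moment computations. Because this evaluation loses nothing at $N=0$, continuous functions need no separate argument. Finally, the three operators differ only by an average over shifts of length at most $1/n$, so one application of the Lagrange remainder covers them all, without distinguishing signs. No result of \cite{AY} is used, and the restriction $n^{1-\alpha}>2$ imposed there is not needed.

The individual tools are classical. We keep from \cite{AY} the division of an integral into a central part and a tail. Writing such operators as averages of translates is standard \cite[Chapter VII]{Fe}, \cite{AG}, and is done in \cite{AY} to prove preservation of global smoothness. For $q=\beta=1$, a product formula equivalent to (\ref{closed}) appears in \cite{CC}. Bounds of the form $C\omega(f,1/n)$ under general moment conditions are given in \cite{He}; these differ from the explicit two-term estimates considered here. Our contribution is the shorter route to the latter.

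Section 2 contains the required facts about the kernel. Section 3 proves the main inequality and deduces the estimates of \cite{AY}. Section 4 deals with iterates.

\section{Preliminaries}

Fix $q,\beta>0$. The activation function and the kernels of \cite{AY} are
\begin{equation*}
\nu_q(h)=\frac{1-qe^{-\beta h}}{1+qe^{-\beta h}},\qquad
G_q(h)=\frac{\nu_q(h+1)-\nu_q(h-1)}{4},\qquad
\Psi=\frac{G_q+G_{1/q}}{2}.
\end{equation*}
We put
\begin{equation}\label{K}
Q=q+\frac1q,\qquad K=Q\,\frac{\sinh\beta}{\beta}<Qe^{\beta},
\end{equation}
where the inequality holds because $\sinh\beta=\int_0^\beta\cosh u\,du<\beta e^\beta$.

\begin{proposition}\label{kernel}
$\Psi$ is an even probability density, and
\begin{equation}\label{major}
\Psi(h)\leq \frac{K\beta}{2}\,e^{-\beta|h|}\qquad\text{for all } h\in\mathbb{R}.
\end{equation}
\end{proposition}

\begin{proof}
Since $\nu_q(h)=1-2q/(e^{\beta h}+q)$, subtracting the two fractions gives
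\begin{equation}\label{closed}
G_q(h)=\frac{\sinh\beta}{q^{-1}e^{\beta h}+2\cosh\beta+qe^{-\beta h}}.
\end{equation}
Thus $G_q(-h)=G_{1/q}(h)>0$, so $\Psi$ is even and positive. Keeping only the first term of the denominator, we get $G_q(h)\leq q e^{-\beta h}\sinh\beta$. Averaging over $q$ and $1/q$ at the point $|h|$ gives (\ref{major}). Finally, $\nu_q(\pm\infty)=\pm1$ implies
\begin{equation*}
4\int_{-R}^{R}G_q=\int_{R-1}^{R+1}\nu_q-\int_{-R-1}^{-R+1}\nu_q\longrightarrow 4\qquad (R\to\infty).\qedhere
\end{equation*}
\end{proof}

All functions below are real valued. We write $C_B(\mathbb{R})$ for the bounded continuous functions and $C_U(\mathbb{R})$ for the uniformly continuous ones. For $\theta\geq0$, $z\geq 0$ and integers $N\geq0$, let
\begin{equation*}
\omega(f,\theta)=\sup_{|x-y|\leq\theta}|f(x)-f(y)|,\qquad E_N(z)=\sum_{j=0}^{N}\frac{z^j}{j!}.
\end{equation*}

\section{Main Results}

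For $n\in\mathbb{N}$, the basic, Kantorovich and quadrature operators are
\begin{align*}
\mathtt{B}_n(f)(x)&=\int_{\mathbb{R}} f\Big(\frac vn\Big)\Psi(nx-v)\,dv,\\
\mathtt{B}^*_n(f)(x)&=\int_{\mathbb{R}}\Big(n\int_{v/n}^{(v+1)/n}f(u)\,du\Big)\Psi(nx-v)\,dv,\\
\overline{\mathtt{B}_n}(f)(x)&=\int_{\mathbb{R}}\sum_{j=1}^r w_jf\Big(\frac vn+\frac{j}{nr}\Big)\Psi(nx-v)\,dv,
\end{align*}
where $w_j\geq0$ and $\sum_j w_j=1$. By (\ref{major}), they are defined for every continuous $f$ of polynomial growth. This includes the functions in $C_U(\mathbb{R})$ and those with a bounded derivative of some order.

Let $\mathtt{L}_n$ denote any one of the three. Set $\sigma=0$ for $\mathtt{B}_n$, and $\sigma=1$ for $\mathtt{B}^*_n$ and $\overline{\mathtt{B}_n}$. The substitution $v=nx+h$ gives
\begin{equation}\label{rep}
\mathtt{L}_n(f)(x)=\int_{\mathbb{R}}\int_{[0,\sigma]} f\Big(x+\frac{h+s}{n}\Big)\,d\mu(s)\,\Psi(h)\,dh,
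\end{equation}
where the probability measure $\mu$ is, respectively, the unit mass at $0$, Lebesgue measure on $[0,1]$, or the measure with mass $w_j$ at $j/r$.

We begin with the only integral that has to be computed.

\begin{theorem}\label{tail}
For all $t,\sigma\geq0$ and every integer $N\geq0$,
\begin{equation*}
\int_{|h|\geq t}\frac{(|h|+\sigma)^N}{N!}\,\Psi(h)\,dh\leq\frac{K}{\beta^N}\,e^{-\beta t}E_N\big(\beta(t+\sigma)\big).
\end{equation*}
\end{theorem}

\begin{proof}
By (\ref{major}), the left side is at most $K\int_t^\infty\frac{(h+\sigma)^N}{N!}\beta e^{-\beta h}\,dh$. Since $E_N(z)-E_N'(z)=z^N/N!$, this integrand is the derivative of $-\beta^{-N}e^{-\beta h}E_N(\beta(h+\sigma))$.
\end{proof}

For $f\in C^N(\mathbb{R})$ with $f^{(N)}$ bounded, put
\begin{equation*}
R_{n,N}(f)(x)=\mathtt{L}_n(f)(x)-f(x)-\sum_{k=1}^N\frac{f^{(k)}(x)}{k!}\,\mathtt{L}_n\big((\cdot-x)^k\big)(x).
\end{equation*}
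In particular, $R_{n,0}(f)=\mathtt{L}_n(f)-f$. The main inequality is the following.

\begin{theorem}\label{main}
Let $N\geq0$ and $f\in C^N(\mathbb{R})$ with $f^{(N)}\in C_B(\mathbb{R})$. For $n\in\mathbb{N}$, $t>0$ and $\delta=(t+\sigma)/n$,
\begin{equation}\label{master}
\|R_{n,N}(f)\|_\infty\leq\frac{\delta^N}{N!}\,\omega\big(f^{(N)},\delta\big)+\frac{2K\|f^{(N)}\|_\infty}{n^N\beta^N}\,e^{-\beta t}E_N\big(\beta(t+\sigma)\big).
\end{equation}
\end{theorem}

\begin{proof}
Let $\varphi(u)=u^N\omega(f^{(N)},u)/N!$, which is nondecreasing for $u\geq0$. By Taylor's formula with the Lagrange remainder, for some $\xi$ between $x$ and $x+y$,
\begin{equation*}
\Big|f(x+y)-\sum_{k=0}^N\frac{f^{(k)}(x)}{k!}y^k\Big|=\frac{|y|^N}{N!}\big|f^{(N)}(\xi)-f^{(N)}(x)\big|\leq\varphi(|y|).
\end{equation*}
(For $N=0$, take $\xi=x+y$.) Put $y=(h+s)/n$ and integrate as in (\ref{rep}). Since $|y|\leq(|h|+\sigma)/n$ and $\omega(f^{(N)},\cdot)\leq2\|f^{(N)}\|_\infty$, we obtain
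\begin{align*}
|R_{n,N}(f)(x)|&\leq\int_{\mathbb{R}}\varphi\Big(\frac{|h|+\sigma}{n}\Big)\Psi(h)\,dh\\
&\leq\varphi(\delta)+\frac{2\|f^{(N)}\|_\infty}{n^N}\int_{|h|\geq t}\frac{(|h|+\sigma)^N}{N!}\,\Psi(h)\,dh.
\end{align*}
Theorem \ref{tail} now gives (\ref{master}).
\end{proof}

The estimates of \cite{AY} correspond to $t=n^{1-\alpha}$. From now on,
\begin{equation*}
0<\alpha<1,\qquad n\in\mathbb{N},\qquad \delta_n=\frac{1}{n^\alpha}+\frac{\sigma}{n}.
\end{equation*}
The next statement is \cite[Theorems 2--4]{AY}.

\begin{theorem}\label{zero}
For $f\in C_B(\mathbb{R})$,
\begin{equation*}
\|\mathtt{L}_n(f)-f\|_\infty\leq\omega(f,\delta_n)+\frac{2Q\|f\|_\infty}{e^{\beta(n^{1-\alpha}-1)}}=:\mathtt{T}_n(f).
\end{equation*}
If $f$ is also uniformly continuous, then $\mathtt{L}_n(f)\to f$ uniformly.
\end{theorem}

\begin{proof}
Take $N=0$ and $t=n^{1-\alpha}$ in (\ref{master}), and use $E_0=1$ and (\ref{K}). For uniformly continuous $f$, both terms tend to $0$.
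\end{proof}

We turn to differentiable functions. The following contains \cite[Theorems 10--12]{AY}; the constants are compared in Remark \ref{compare}.

\begin{theorem}\label{high}
Let $N\geq1$ and $f\in C^N(\mathbb{R})$ with $f^{(N)}\in C_B(\mathbb{R})$. Put
\begin{equation*}
\Delta_n=\frac{\delta_n^N}{N!}\,\omega\big(f^{(N)},\delta_n\big)+C_N\,\frac{Qe^{\beta}\|f^{(N)}\|_\infty}{n^N\beta^N}\,e^{-\beta n^{1-\alpha}/2},\qquad m_k=\frac{Qe^\beta k!}{\beta^k},
\end{equation*}
where
\begin{align*}
C_N&=2^{N+1},& M_k&=m_k &&\text{for }\mathtt{B}_n,\\
C_N&=2^{2N+1},& M_k&=2^{k-1}(1+m_k) &&\text{for }\mathtt{B}^*_n\text{ and }\overline{\mathtt{B}_n}.
\end{align*}
Then, for every $x\in\mathbb{R}$:
\begin{itemize}
\item[(i)] $|R_{n,N}(f)(x)|\leq\Delta_n$, and $\Delta_n\to0$ as $n\to\infty$;
\item[(ii)] if $f^{(k)}(x)=0$ for $k=1,\ldots,N$, then $|\mathtt{L}_n(f)(x)-f(x)|\leq\Delta_n$;
\item[(iii)] $\displaystyle|\mathtt{L}_n(f)(x)-f(x)|\leq\sum_{k=1}^N\frac{|f^{(k)}(x)|}{k!}\frac{M_k}{n^k}+\Delta_n$;
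\item[(iv)] $\displaystyle\|\mathtt{L}_n(f)-f\|_\infty\leq\sum_{k=1}^N\frac{\|f^{(k)}\|_\infty}{k!}\frac{M_k}{n^k}+\Delta_n$, where the right side may be infinite.
\end{itemize}
\end{theorem}

\begin{proof}
Let $t=n^{1-\alpha}\geq1$ and $c=2^{1+\sigma}$, so that $(t+\sigma)/c\leq t/2$. Comparing power series term by term gives $E_N(z)\leq c^Ne^{z/c}$. Hence
\begin{equation*}
e^{-\beta t}E_N\big(\beta(t+\sigma)\big)\leq c^Ne^{-\beta t/2}.
\end{equation*}
As $2c^N=C_N$, the bound in (i) follows from (\ref{master}) and (\ref{K}). Also $\Delta_n\to0$, because $\delta_n^N\to0$ and $f^{(N)}$ is bounded. Part (ii) is a special case of (i).

Theorem \ref{tail} with $t=\sigma=0$ gives $\int|h|^k\Psi(h)\,dh\leq m_k$. By (\ref{rep}) and the inequality $(|h|+1)^k\leq2^{k-1}(1+|h|^k)$,
\begin{equation*}
\big|\mathtt{L}_n\big((\cdot-x)^k\big)(x)\big|\leq\frac1{n^k}\int_{\mathbb{R}}(|h|+\sigma)^k\Psi(h)\,dh\leq\frac{M_k}{n^k}.
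\end{equation*}
Together with (i), this proves (iii) and (iv).
\end{proof}

\begin{remark}\label{compare}
Theorems 10--12 of \cite{AY} are the statements of Theorem \ref{high} for $n^{1-\alpha}>2$, with the following larger constants:
\begin{itemize}
\item $2^{N+2}$ in place of $C_N=2^{N+1}$, for $\mathtt{B}_n$;
\item $2^{2N+1}+(2\beta)^N/N!$ in place of $C_N=2^{2N+1}$, for $\mathtt{B}^*_n$ and $\overline{\mathtt{B}_n}$;
\item $m_k+\frac{1-e^{-\beta}}{(1+e^{-\beta})(k+1)}$ in place of $m_k$.
\end{itemize}
Here we correct three evident misprints, in agreement with the proofs in \cite{AY}. The letter $\mathtt{A}$ in the moments stands for $\mathtt{B}$, the base $B$ in Theorem 10(iv) is $e$, and the modulus in Theorem 12(ii) is that of $f^{(N)}$.

The tail estimate \cite[Theorem 1]{AY} and the moment estimate \cite[Proposition 1]{AY} follow from (\ref{K}) and the cases $N=0$ and $t=\sigma=0$ of Theorem \ref{tail}. Note also that for $t=n^{1-\alpha}$ the last term of (\ref{master}) is $O(n^{-\alpha N}e^{-\beta n^{1-\alpha}})$, so the main inequality retains twice the exponent appearing in $\Delta_n$.
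\end{remark}

For completeness, we include the remaining results of \cite{AY}. Here and in Section 4 the arguments are the usual ones, also used there, and (\ref{rep}) allows us to give each of them only once.

\begin{theorem}\label{smooth}
\begin{itemize}
\item[(i)] If $f\in C_B(\mathbb{R})\cup C_U(\mathbb{R})$, then $\omega(\mathtt{L}_n(f),\theta)\leq\omega(f,\theta)$ for all $\theta>0$, with equality for $f(x)=x$. In particular, $\mathtt{L}_n$ maps $C_U(\mathbb{R})$ into itself.
\item[(ii)] If $f\in C^k(\mathbb{R})$ and $f^{(k)}$ has polynomial growth, then $(\mathtt{L}_n(f))^{(k)}=\mathtt{L}_n(f^{(k)})$.
\end{itemize}
\end{theorem}

\begin{proof}
By (\ref{rep}), $\mathtt{L}_n(f)$ is an average of translates of $f$, each of which has the same modulus of continuity as $f$. For $f(x)=x$, the difference $\mathtt{L}_n(f)-f$ is constant. This proves (i). In (ii), all of $f,f',\ldots,f^{(k)}$ have polynomial growth, so (\ref{major}) and dominated convergence permit $k$ differentiations under the integral in (\ref{rep}).
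\end{proof}

\begin{remark}
Part (i) is \cite[Theorems 5--7]{AY}. By part (ii), applying Theorems \ref{zero}, \ref{smooth}(i) and \ref{high}(i) to $f^{(k)}$ gives \cite[Theorems 8, 9 and 13]{AY}, respectively. Indeed, in those theorems $f^{(k)}$ is bounded, is uniformly continuous, or has a bounded $N$-th derivative, so it has polynomial growth.
\end{remark}

\section{Iterated Versions of $\mathtt{B}_n$, $\mathtt{B}^*_n$ and $\overline{\mathtt{B}_n}$}

We finish with compositions of operators of one fixed type. The result below is \cite[Theorem 15]{AY}, where part (iii) is read with quadrature operators throughout. Equal indices give \cite[Theorem 14]{AY}.

\begin{theorem}
Let $0<\alpha<1$ and $f\in C_B(\mathbb{R})$, and let $k_1\leq\cdots\leq k_m$ be positive integers. Then
\begin{equation*}
\|\mathtt{L}_{k_m}\cdots\mathtt{L}_{k_1}(f)-f\|_\infty\leq\sum_{p=1}^m\|\mathtt{L}_{k_p}(f)-f\|_\infty\leq\sum_{p=1}^m\mathtt{T}_{k_p}(f)\leq m\,\mathtt{T}_{k_1}(f).
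\end{equation*}
\end{theorem}

\begin{proof}
By (\ref{rep}) and dominated convergence, $\mathtt{L}_n$ is a linear map of $C_B(\mathbb{R})$ into itself of norm at most $1$. Therefore
\begin{equation*}
\|\mathtt{L}_n(g)-f\|_\infty\leq\|g-f\|_\infty+\|\mathtt{L}_n(f)-f\|_\infty\qquad\text{for } g\in C_B(\mathbb{R}),
\end{equation*}
and the first inequality follows by induction on $m$. The other two hold by Theorem \ref{zero} and because $\mathtt{T}_n(f)$ is nonincreasing in $n$.
\end{proof}

\end{document}
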